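# Repairing All Large Blocks of an Arbitrary Binary Matrix with Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frequent itemset mining looks for the blocks of a binary matrix, that is, its submatrices of 1s. Sun and Nobel showed that independent bit flips leave only squares of 1s of logarithmic size, whatever the matrix, and that one block on a background of 0s can still be recovered by exhaustive search. This paper makes no assumption on the background, or on the number and overlap of the blocks. From one noisy copy of an arbitrary $m\times n$ matrix, with known flip probability $p<1/2$, we compute in polynomial time a set of entries that contains all but a small fraction of every large block. The set has few false 1s, both overall and within each large submatrix. The blocks are repaired, but not listed. "Large" means area at least a constant times $m+n$ or, for polynomially related $m$ and $n$, dimensions $m^\alpha\times n^\beta$ with $\alpha,\beta>0$ and $\max(\alpha,\beta)>1/2$. Under the bipartite planted clique conjecture the exponent $1/2$ is optimal. With unrestricted computation and a small overall proportion of false 1s, every $k\times k$ block of an $n\times n$ matrix can be restored up to $O(k\log(en/k))$ entries, and this order is optimal for $\log_2 n\le k\le n/16$.

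## 1 Introduction

In frequent itemset mining (FIM) [1] the data form a binary matrix $\mathbf X$, with one row per transaction and one column per item. An itemset, together with the transactions that contain it, is a submatrix of 1s, which we call a block. Sun and Nobel [20] studied what happens when each entry is flipped independently with probability $p$. They proved that the largest square of 1s in the observed matrix has logarithmic size, however large the blocks of $\mathbf X$ are. They also proved that an error-tolerant search recovers $\mathbf X$ approximately when it consists of a single block surrounded by 0s.

Their negative result holds for every matrix, while their positive result holds for one very special matrix. Transaction data typically contain many overlapping blocks, on a background for which no model is available. We address three questions about such data.

The first is whether the damage done by noise can be undone for every $\mathbf X$. One cannot recover $\mathbf X$ itself, since parts of it may be random. Nor can one hope to list its blocks efficiently: there may be exponentially many, and deciding whether a $k\times k$ block exists is NP-complete even without noise [11]. We show that one can nevertheless *repair* all large blocks at once, in polynomial time, without finding any of them. For square blocks in an $n\times n$ matrix, a side length of order $\sqrt n$ suffices. This is the order that known efficient methods need for a single block in pure noise.

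The second question is which shapes of block can be repaired efficiently. Itemsets are usually short and widely supported, so thin blocks matter. For blocks of polynomial dimensions we determine the threshold exponents, assuming the bipartite planted clique conjecture.

The third question is how complete a repair can be when computation is unrestricted. We find the optimal order of the number of missed entries per square block. After such a repair, a $k\times k$ block contains an exact square of side of order $k/\log n$ or more. In the raw data the side is of order at most $\log n$.

### 1.1 Overview

Section 2 defines the model and the repair problem. Section 3 constructs significance bounds for submatrices of noise, in a form suited to convex optimization. Section 4 turns these bounds into the repair algorithm. Section 5 treats the computational and statistical limits of repair. The remaining proofs are in the Appendix.

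## 2 Noise Model and Repair

Let $\mathbf X$ be a fixed $m\times n$ binary matrix with $mn\ge 8$. We observe
$$\mathbf Y=\mathbf X\oplus\mathbf Z,$$
where the entries of $\mathbf Z$ are independent Bernoulli$(p)$ variables, written $\mathbf Z\sim\mathrm{Bern}(p)$. Throughout, $0<p<1/2$ is fixed and known. Logarithms are natural unless a base is shown, and $L=\log(mn)$.

We identify a binary matrix with the set of positions of its 1s. For a set $S$ of positions, $\mathbf 1_S$ is its indicator matrix, and
$$z(S)=|S\setminus\mathbf X|$$
is the number of true 0s in $S$. A *submatrix* is a product set $C=A\times B$, not necessarily contiguous. It is a *block* if $z(C)=0$.

**Definition:** A set $\hat{\mathbf X}$ is an *$\eta$-repair of $\mathbf X$ at shape $(a,b)$* if

- (R1) $z(\hat{\mathbf X})\le\eta|\hat{\mathbf X}|$;
- (R2) $z(\hat{\mathbf X}\cap C)\le\eta|C|$ for every submatrix $C$ with at least $a$ rows and $b$ columns;
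- (R3) $|C\setminus\hat{\mathbf X}|\le\eta|C|$ for every block $C$ with at least $a$ rows and $b$ columns.

Condition (R1) bounds the false discovery proportion. Condition (R2) prevents false discoveries from concentrating, so that no spurious large block is created. Condition (R3) restores the true blocks. If $\eta\le1/4$, then by Markov's inequality each of them becomes an approximate frequent itemset [17] of $\hat{\mathbf X}$, with threshold $1-2\sqrt\eta$, once a $\sqrt\eta$ fraction of its rows and columns is removed.

For arbitrary $\mathbf X$, an upper bound on $p$ cannot replace knowledge of $p$. The all-1s matrix observed at level $p_0>p$ has the same distribution as a random matrix with density $(p_0-p)/(1-2p)$ of 0s observed at level $p$.

## 3 Significance Certificates

A significance bound says that no submatrix of pure noise has a large sum. We need such bounds to hold over a convex set on which one can optimize. Call a random matrix a *noise matrix* if its entries are independent, have mean zero and lie in $[-1,1]$. Write $\langle D,M\rangle=\sum_{i,j}D_{ij}M_{ij}$.

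**Definition:** A *certificate* is a convex cone $\mathcal K$ of pairs $(M,c)$, where $M$ is a nonnegative $m\times n$ matrix and $c\ge0$, that contains $(0,1)$. Its seminorm is
$$\phi(D)=\sup\{|\langle D,M\rangle|:(M,1)\in\mathcal K\}.$$
Thus $|\langle D,M\rangle|\le c\,\phi(D)$ for all $(M,c)\in\mathcal K$ whenever $\phi(D)$ is finite.

For $t\in\{2,4,8,\dots\}$ define
$$\Delta_t(a,b)=\min\left\{\sqrt{\frac{m+n}{ab}},\ \ \frac{(m/a)^{1/t}}{\sqrt b}+\Big(\frac{\sqrt{mL}}{a}\Big)^{1/t},\ \ \frac{(n/b)^{1/t}}{\sqrt a}+\Big(\frac{\sqrt{nL}}{b}\Big)^{1/t}\right\}.$$
This quantity decreases in $a$ and in $b$. For an $a\times b$ submatrix $C$ put $\Delta_t(C)=\Delta_t(a,b)$ and $\rho(C)=4t\,|C|\,\Delta_t(C)$.

**Proposition 1** *For each fixed $t$ there is a certificate $\mathcal K_t$, given by semidefinite constraints of size polynomial in $mn$, such that*

*(i) $(\mathbf 1_C,\rho(C))\in\mathcal K_t$ for every submatrix $C$;*

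*(ii) $P\{\phi(W)>1\}\le(mn)^{-3}$ for every noise matrix $W$.*

**Proof:** We construct three certificates, one for each term of $\Delta_t$, and let $\mathcal K_t$ be their sum.

The first consists of the pairs with $M\ge0$ and $c\ge8\sqrt{m+n}\,\|M\|_*$, where $\|\cdot\|_*$ is the nuclear norm. Since $\|\mathbf 1_C\|_*=\sqrt{ab}$, it gives the first term in (i). The operator norm of $W$ is at most twice the maximum of $u^\top Wv$ over $1/4$-nets of the two unit spheres, which may be chosen with sizes at most $9^m$ and $9^n$. By Hoeffding's inequality the norm exceeds $8\sqrt{m+n}$ with probability at most $9^{m+n}e^{-8(m+n)}\le(mn)^{-4}$. Otherwise $|\langle W,M\rangle|\le c$ on this cone.

For the second certificate, attach a weight to each tuple $J\in\{1,\dots,n\}^t$. Let $\theta_J=\sqrt{2(t+4)mL}$ if some index occurs exactly once in $J$, and $\theta_J=m$ otherwise. Let $W_i$ denote row $i$ of $W$. In the first case, entry $J$ of $\sum_iW_i^{\otimes t}$ is a sum of $m$ independent, centered variables in $[-1,1]$. Hoeffding's inequality and a union bound show that, with probability at least $1-2(mn)^{-4}$,
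$$\Big|\Big(\sum_iW_i^{\otimes t}\Big)_J\Big|\le\theta_J\quad\text{for all }J.\tag{1}$$

A pair $(M,c)$ with $M\ge0$ belongs to the second cone if there exist numbers $w_i$, a vector $g\in\mathbb R^{n^t}$, and vectors $v_i^{(s)}\in\mathbb R^{n^s}$ for $s=1,2,4,\dots,t$, with the following properties. The vector $v_i^{(1)}$ is row $i$ of $M$, the vector $v_i^{(t)}$ equals $g$ for every $i$, and
$$\begin{pmatrix}w_i&v_i^{(s)\top}\\ v_i^{(s)}&\mathrm{mat}(v_i^{(2s)})\end{pmatrix}\succeq0\quad(s<t),\qquad\quad c\ge\sum_iw_i+\sum_J\theta_J|g_J|.\tag{2}$$
Here $\mathrm{mat}$ reshapes a vector into an $n^s\times n^s$ matrix, which is required to be symmetric.

Fix $i$ and let $u_s=\langle v_i^{(s)},W_i^{\otimes s}\rangle$. By (2), $u_{2s}\ge0$ and $u_s^2\le w_iu_{2s}$. Iterating gives $u_1^t\le w_i^{t-1}u_t$, and hence $|u_1|\le w_i+u_t$. Summing over $i$ and using (1),
$$|\langle W,M\rangle|\le\sum_iw_i+\Big\langle g,\sum_iW_i^{\otimes t}\Big\rangle\le c.$$

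Now let $C=A\times B$, let $y$ be the indicator vector of $B$, and let $\lambda>0$. Take $g=\lambda^{1-t}y^{\otimes t}$. For $i\in A$ take $w_i=\lambda$ and $v_i^{(s)}=\lambda^{1-s}y^{\otimes s}$. For $i\notin A$ take $w_i=0$ and $v_i^{(s)}=0$ for $s<t$. Each matrix in (2) is then positive semidefinite of rank at most one, and $M=\mathbf 1_C$. The cost is $a\lambda+\lambda^{1-t}\Theta$, where
$$\Theta=\sum_{J\in B^t}\theta_J\le m\,(t\sqrt b)^t+b^t\sqrt{2(t+4)mL}.$$
The inequality holds because a tuple in which every index is repeated has at most $t/2$ distinct indices. With $\lambda=(\Theta/a)^{1/t}$ the cost is $2a\lambda$, which is at most $2t\,ab$ times the second term of $\Delta_t$.

The third certificate is the transpose of the second. The total failure probability is at most $5(mn)^{-4}\le(mn)^{-3}$. ∎

The first certificate is the spectral bound used for planted cliques by Alon, Krivelevich and Sudakov [2], in the nuclear norm form used by Ames and Vavasis [4]. Buhai, Kothari and Steurer [7] used bounds of the type (1) to give sum-of-squares certificates against unbalanced bicliques. The cone (2) adapts their idea so that it controls submatrix sums of all shapes together.

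## 4 Repair in Polynomial Time

The following theorem is our main result. It also covers submatrices of $\mathbf X$ that are only nearly full.

**Theorem 1** *Fix $0<p<1/2$ and $t\in\{2,4,8,\dots\}$. There are a constant $\kappa=\kappa(p,t)$ and a randomized algorithm with the following property. Given $\mathbf Y$, $p$ and $0<\eta<1$, it runs in time polynomial in $mn$ and $1/\eta$ and returns a set $\hat{\mathbf X}$. For every binary matrix $\mathbf X$, with probability at least $1-6\eta^{-1}(mn)^{-3}$,*
$$z(\hat{\mathbf X})\le\eta\,|\hat{\mathbf X}|\tag{3}$$
*and, simultaneously for all submatrices $C$,*
$$z(\hat{\mathbf X}\cap C)\le\big(\eta+\kappa\eta^{-1}\Delta_t(C)\big)|C|,\tag{4}$$
$$|C\setminus\hat{\mathbf X}|\le\kappa\big(\eta^{-1}z(C)+\eta^{-2}\Delta_t(C)\,|C|\big).\tag{5}$$

Applied with $\eta/2$ in place of $\eta$, the theorem gives an $\eta$-repair at every shape with $\Delta_t(a,b)\le\eta^3/(4\kappa)$.

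**Corollary 1** *For every $\mathbf X$, an $\eta$-repair at shape $(a,b)$ can be computed in polynomial time, with probability tending to one as $mn\to\infty$, in each of the following cases.*

*(a) The level $\eta$ is fixed and $ab\ge K(m+n)$, where $K$ depends only on $p$ and $\eta$.*

*(b) The dimensions $m$ and $n$ are polynomially related, $a\ge m^\alpha$ and $b\ge n^\beta$ for fixed $\alpha,\beta>0$ with $\max(\alpha,\beta)>1/2$, and $\eta=(mn)^{-\gamma}$ for a sufficiently small constant $\gamma>0$.*

**Proof:** For (a), use the first term of $\Delta_2$. For (b), suppose by symmetry that $\alpha>1/2$. The second term of $\Delta_t$ is at most $m^{1/t}n^{-\beta/2}+(Lm^{1-2\alpha})^{1/(2t)}$. This is polynomially small when $t$ is a large enough constant. ∎

The efficient recovery results that we know of restrict the arrangement of the blocks or the background. They treat one planted block [2, 4], disjoint blocks [8], a dense block within a planted block model [18], or a clique with a random boundary in an otherwise adversarial graph [7]. The closest work is that of Göbel, Ruff and Schiller [12], who recover polynomially many overlapping cliques of size $k\gg\sqrt{n\log n}$ that are placed at random. These methods identify the planted sets, which Theorem 1 does not do. For arbitrary matrices, the polynomial-time regularity partitions of Frieze and Kannan [10] resolve only submatrices of nearly full dimensions. Theorem 1 applies to arbitrary matrices at the planted clique scale. The pairing of (R1) with (R3) is in the spirit of reliable learning [15], and accuracy on all of many overlapping subsets is the theme of multicalibration [14].

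The proof uses three lemmas, which are proved in the Appendix. A *copy at scale $\sigma$* is a matrix $\mathbf Y'=\mathbf X\oplus\mathbf Z'$ with $\mathbf Z'\sim\mathrm{Bern}(q)$ and $\sigma=1/(1-2q)\ge1$. Given such a copy and a set $U$ of positions, let $V_U$ have entries $\sigma(1-q-y'_{ij})$ on $U$ and 0 elsewhere. If $U$ is fixed, then
$$V_U=\mathbf 1_{U\setminus\mathbf X}+\sigma W\tag{6}$$
for a noise matrix $W$ supported on $U$. Thus $V_U$ is an unbiased estimate of the 0s in $U$.

The first lemma produces independent copies from one observation. It is a form of the cloning device of Brennan, Bresler and Huleihel [6]. Let $\varepsilon=\log((1-p)/p)$.

**Lemma 1** *Let $\varepsilon_1,\dots,\varepsilon_T>0$ have sum at most $\varepsilon$. From $\mathbf Y$ one can generate $T$ independent copies at scales $\sigma_s\le1+2/\varepsilon_s$. If the $\varepsilon_s$ are equal, this takes time polynomial in $mn$ and $T$.*

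The second lemma finds a set that has about as many entries in each submatrix as the set of 0s does. The two sets need not otherwise agree.

**Lemma 2** *Given a fixed set $U$ and a copy at scale $\sigma$, one can compute in polynomial time a set $D\subseteq U$ such that, with probability at least $1-2(mn)^{-3}$,*
$$\big|\,|D\cap C|-z(U\cap C)\,\big|\le4\sigma\rho(C)\quad\text{for all submatrices }C.$$

The third lemma controls the false discovery proportion.

**Lemma 3** *Given a certificate $\mathcal K$, a fixed set $U$, a copy at scale $\sigma$ and $0<\eta<1$, there is a randomized rule for selecting $S\subseteq U$ with the following property. If the matrix $W$ in (6) has $\phi(W)\le1$, then with probability at least $1-(mn)^{-3}$ we have $z(S)\le\eta|S|$ and*
$$|(C\cap U)\setminus S|\le100\,\eta^{-1}\big(z(C\cap U)+\sigma c+L\big)\quad\text{whenever }(\mathbf 1_C,c)\in\mathcal K.$$
*For $\mathcal K=\mathcal K_t$ the rule runs in polynomial time.*

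The algorithm repeatedly deletes the set given by Lemma 2. A block has no 0s, so it loses almost nothing. Any other submatrix loses in each round about as many entries as it has surviving 0s. It cannot sustain large losses for many rounds, so its 0s must become scarce, even though no round is guaranteed to delete the right entries. The argument resembles filtering in robust estimation [9].

**Proof of Theorem 1:** Let $T=\lceil1/\eta\rceil$, so that $T+1\le3/\eta$. By Lemma 1, generate $T+1$ independent copies at a common scale $\sigma\le(1+6/\varepsilon)/\eta$.

Let $U_0$ be the set of all positions. For $s=1,\dots,T$, apply Lemma 2 to $U_{s-1}$ and copy $s$, obtaining $D_s$, and put $U_s=U_{s-1}\setminus D_s$. Finally, let $\hat{\mathbf X}$ be the set obtained by applying Lemma 3 to $\mathcal K_t$, $U_T$ and the last copy.

Each set is independent of the copy used with it, so the lemmas apply conditionally on the earlier rounds. By Proposition 1, all their conclusions hold with probability at least $1-2(T+1)(mn)^{-3}$. Assume that they do. Then (3) is part of Lemma 3.

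Let $C$ be any submatrix. The sets $D_s$ are disjoint and the sets $U_s$ decrease, so
$$|C|\ \ge\ \sum_{s=1}^T|D_s\cap C|\ \ge\ T\big(z(U_T\cap C)-4\sigma\rho(C)\big).$$
As $\hat{\mathbf X}\subseteq U_T$, it follows that $z(\hat{\mathbf X}\cap C)\le\eta|C|+4\sigma\rho(C)$, which gives (4).

In the other direction, $|D_s\cap C|\le z(C)+4\sigma\rho(C)$ for each $s$. Adding the loss in the final step,
$$|C\setminus\hat{\mathbf X}|\le T\big(z(C)+4\sigma\rho(C)\big)+100\,\eta^{-1}\big(z(C)+\sigma\rho(C)+L\big).$$
Inequality (5) is trivial when $\Delta_t(C)>1$, so it remains to check that $L\le|C|\Delta_t(C)$ when $\Delta_t(C)\le1$. If the first term of $\Delta_t$ is the smallest, then $ab\ge m+n$ and $|C|\Delta_t(C)\ge m+n\ge L$. If the second is the smallest, then $x=\sqrt{mL}/a\le1$, which forces $m\ge L$, and $|C|\Delta_t(C)\ge ax=\sqrt{mL}\ge L$. The third case is symmetric. ∎

When $\mathbf X$ is a union of blocks, as in Boolean matrix factorization, the whole matrix can be estimated.

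**Corollary 2** *Let $\mathbf X$ be an $n\times n$ union of blocks $C_1,\dots,C_r$ in arbitrary position, and let $\omega=n^{-2}\sum_k|C_k|\le r$ be their average overlap. With probability at least $1-2n^{-6}$, a polynomial-time estimator errs on a fraction $O\big(\sqrt{(1+r\omega)/n}\big)$ of the entries. The implied constant depends only on $p$.*

**Proof:** Apply Lemma 2 with $t=2$ to $\mathbf Y$ and the set $U_0$ of all positions, and return the complement of $D$. The number of missed 1s is $|D\cap\mathbf X|\le4\sigma\sum_k\rho(C_k)$. The number of false 1s is
$$z(U_0)-|D|+|D\cap\mathbf X|\le4\sigma\rho(U_0)+|D\cap\mathbf X|.$$
Now use $\rho(C)\le8\sqrt{2n|C|}$ and the Cauchy–Schwarz inequality. ∎

Thus every union of $o(\sqrt n)$ blocks can be estimated consistently, as can every union of $o(n)$ blocks with bounded average overlap. The second range is optimal: a matrix with $r$ random rows and 0s elsewhere is a union of $r$ disjoint blocks, and it forces $prn$ errors in expectation. The rate in Corollary 2 has the same form as the trace-norm margin bounds of Srebro and Shraibman [19].

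## 5 Limits of Repair

### 5.1 Computational Limits

Theorem 1 derives repair from significance bounds. Conversely, any repair algorithm yields a significance test. Similar links between learning and refutation appear in [16, 21].

**Proposition 2** *Fix $\eta<p$ and let $ab\to\infty$. Suppose that a polynomial-time algorithm satisfies (R1) and (R3) at shape $(a,b)$ with probability $1-o(1)$, uniformly in $\mathbf X$. Then a randomized polynomial-time test accepts each matrix containing an $a\times b$ block with probability $1-o(1)$, and accepts a $\mathrm{Bern}(1/2)$ matrix with probability $o(1)$.*

**Proof:** Given an input $\mathbf X$, the test generates $\mathbf Y=\mathbf X\oplus\mathbf Z$ and runs the algorithm on $\mathbf Y$. It accepts if $|\hat{\mathbf X}|\ge ab/2$ and $z(\hat{\mathbf X})\le\eta|\hat{\mathbf X}|$. If $\mathbf X$ contains an $a\times b$ block, then (R1) and (R3) imply acceptance.

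Suppose that $\mathbf X\sim\mathrm{Bern}(1/2)$. Given $\mathbf Y$ and $\hat{\mathbf X}$, the entries of $\mathbf X$ are independent, and each is 0 with probability at least $p$. By Hoeffding's inequality the test accepts with probability at most $\exp\{-(p-\eta)^2ab\}$. ∎

The bipartite planted clique conjecture [5] concerns polynomially related $m$ and $n$, with $a=o(\sqrt m)$ and $b=o(\sqrt n)$. It states that no polynomial-time test distinguishes a $\mathrm{Bern}(1/2)$ matrix from one with a randomly planted $a\times b$ block. Assume the conjecture, and fix $\eta<p$ and $0<\alpha,\beta\le1$. Then polynomial-time $\eta$-repair at shape $(m^\alpha,n^\beta)$ is possible if $\max(\alpha,\beta)>1/2$, and impossible if $\max(\alpha,\beta)<1/2$. For $m=n$ the ordinary planted clique conjecture suffices, since the test can be applied to the edges between the two halves of a graph on $2n$ vertices.

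### 5.2 Statistical Limits

With unrestricted computation, much smaller blocks can be repaired, and large blocks can be repaired more completely. For an $a\times b$ submatrix $C$ let
$$d(C)=a\log(em/a)+b\log(en/b).$$
There are at most $e^{d(C)}$ submatrices of this shape, and $d(C)\ge L+2$. The next result controls the overall false discovery proportion, but does not assert (R2).

**Theorem 2** *Fix $0<p<1/2$. There is a constant $\kappa'=\kappa'(p)$ such that, for each $0<\eta<1$, some estimator has the following property. For every $\mathbf X$, with probability $1-O(1/mn)$, condition (R1) holds and*
$$|C\setminus\hat{\mathbf X}|\le\kappa'\eta^{-2}d(C)\quad\text{for all blocks }C.$$

**Proof:** Let $T=\lceil\log_2L\rceil$. Apply Lemma 1 with $\varepsilon_s=2^{-s}\varepsilon$, so that $\sigma_s\le(1+2/\varepsilon)2^s$. We use the copies in the order $s=T,\dots,1$, starting from the set $U_T$ of all positions.

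In round $s$, take the certificate generated by $(0,1)$ and the pairs
$$\Big(\mathbf 1_C,\ \sqrt{8\,|C\cap U_s|\,d(C)}\Big),$$
where $C$ ranges over all submatrices. By Hoeffding's inequality, a noise matrix $W$ supported on $U_s$ violates the bound for a given $C$ with probability at most $2e^{-4d(C)}$. Summing over submatrices gives
$$P\{\phi(W)>1\}\le2mn\,e^{-3(L+2)}\le(mn)^{-2}.$$

Apply Lemma 3 with copy $s$ to obtain $S_s\subseteq U_s$, and put $U_{s-1}=U_s\setminus S_s$. Let $\hat{\mathbf X}=\bigcup_sS_s$. The conclusions of the lemma hold in every round with probability at least $1-2T(mn)^{-2}$. In that case (R1) holds, because the sets $S_s$ are disjoint.

Let $C$ be a block, and put $x_s=\max\{1,|C\cap U_s|/d(C)\}$. Since $L\le d(C)$, Lemma 3 gives
$$x_{s-1}\le\Lambda\,2^s\sqrt{x_s},\qquad\Lambda=400(1+2/\varepsilon)/\eta.$$
As $\log x_T\le L\le2^T$, iteration yields
$$\log x_0\le\sum_{s=1}^T2^{1-s}\log(\Lambda2^s)+2^{-T}\log x_T\le2\log\Lambda+4\log2+1.$$
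Hence $|C\setminus\hat{\mathbf X}|=|C\cap U_0|\le16e\Lambda^2d(C)$. ∎

Theorem 2 largely reverses the fragmentation found in [20]. Suppose that a $k\times k$ block has at most $hk$ missing entries. Its $\lfloor k/(h+1)\rfloor$ best rows contain at most $hk/(h+1)$ of them, and deleting the affected columns leaves a full square of side $\lfloor k/(h+1)\rfloor$. So for $m=n$ and fixed $\eta$, standard FIM applied to $\hat{\mathbf X}$ finds, inside every $k\times k$ block of $\mathbf X$, an exact square of side $\lfloor ck/\log(en/k)\rfloor$, where $c=c(p,\eta)>0$.

The last result shows that the order of the bound in Theorem 2 is optimal for square blocks. It also shows that the missing entries cannot be confined to a few rows and columns, even in very large blocks. The proof is in the Appendix.

**Proposition 3** *Let $m=n$ and fix $\eta<p/10$. Consider any estimator that satisfies (R1) with probability $1-o(1)$, uniformly in $\mathbf X$.*

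*(a) Let $\log_2n\le k\le n/16$. For some $\mathbf X$, with probability $1-o(1)$, some $k\times k$ block $C$ has $|C\setminus\hat{\mathbf X}|\ge c_0\,d(C)$, where $c_0>0$ is an absolute constant.*

*(b) Along an infinite sequence of $n$ there are matrices $\mathbf X$ for which the following holds with probability $1-o(1)$. For some square block $C$ of side $n^{1-o(1)}$, no submatrix of $C$ with three quarters of its rows and three quarters of its columns is contained in $\hat{\mathbf X}$.*

## 6 Conclusion

Recovery results for noisy binary data have relied on a model for the blocks or their background. When the noise level is known and the aim is to repair the blocks, no such model is needed. Convex significance bounds for pure noise suffice, and under the bipartite planted clique conjecture the resulting size thresholds have the best possible exponents.

Two gaps remain. In an $n\times n$ matrix, our bound on the entries missed from a $k\times k$ block is $O(k\sqrt n)$ in polynomial time, against $O(k\log(en/k))$ without a time limit. We do not know the best polynomial-time bound for $k\gg\sqrt n$. Nor do we know whether heavily overlapping unions of $r$ blocks can be estimated efficiently when $\sqrt n\ll r\ll n$.

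## 7 Appendix

**Proof of Lemma 1:** Let $q_s=1/(1+e^{\varepsilon_s})$, so that $\sigma_s=\coth(\varepsilon_s/2)\le1+2/\varepsilon_s$. For $x\in\{0,1\}$, let $P_x$ be the distribution on $\{0,1\}^T$ of independent copies of $x$ with flip probabilities $q_1,\dots,q_T$. Then $e^{-\varepsilon}\le P_1/P_0\le e^{\varepsilon}$ pointwise. Therefore
$$Q_y=\frac{(1-p)P_y-pP_{1-y}}{1-2p},\qquad y\in\{0,1\},$$
are probability distributions, and $(1-p)Q_x+pQ_{1-x}=P_x$. Sampling from $Q_{y_{ij}}$ independently at each position gives the required copies. If the $\varepsilon_s$ are equal, then $Q_y$ is exchangeable, and one can sample the number of 1s first and then their positions. ∎

**Proof of Lemma 2:** Let $\phi$ be the seminorm of $\mathcal K_t$. Among matrices $\Pi$ supported on $U$ with entries in $[0,1]$, minimize $\phi(V_U-\Pi)$ to within an additive error of 1. Put each position $(i,j)$ in $D$ independently with probability $\Pi_{ij}$.

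Given $\Pi$, the matrix $\mathbf 1_D-\Pi$ is a noise matrix. By Proposition 1, with probability at least $1-2(mn)^{-3}$, both $\phi(W)\le1$ and $\phi(\mathbf 1_D-\Pi)\le1$. The matrix $\mathbf 1_{U\setminus\mathbf X}$ is feasible, so (6) gives $\phi(V_U-\Pi)\le\sigma+1$. By the triangle inequality,
$$\phi(\mathbf 1_D-\mathbf 1_{U\setminus\mathbf X})\le1+(\sigma+1)+\sigma\le4\sigma.$$
The claim follows because $(\mathbf 1_C,\rho(C))\in\mathcal K_t$. The running time is discussed after the next proof. ∎

**Proof of Lemma 3:** Let $K=16/\eta$ and consider the concave function
$$\Phi(M,c)=\sum_{(i,j)\in U}\min\{M_{ij},1\}-K\big(\langle V_U,M\rangle+2\sigma c\big).$$
Choose $(\hat M,\hat c)$ within 1 of the supremum of $\Phi$ over $\{(M,c)\in\mathcal K:c\le mn\}$. Let $\pi_{ij}=\min\{2\hat M_{ij},1\}$ and $\mu=\sum_U\pi_{ij}$. If $\mu<48L/\eta$, return $S=\emptyset$. Otherwise include each $(i,j)\in U$ in $S$ independently with probability $\pi_{ij}$.

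Assume that $\phi(W)\le1$, and write $\zeta(M)=\sum_{U\setminus\mathbf X}M_{ij}\ge0$. By (6), every $(M,c)\in\mathcal K$ satisfies
$$\zeta(M)+\sigma c\ \le\ \langle V_U,M\rangle+2\sigma c\ \le\ \zeta(M)+3\sigma c.\tag{7}$$
In particular $\Phi(M,c)<0=\Phi(0,0)$ when $c>mn$. So $(\hat M,\hat c)$ is within 1 of the supremum over the whole cone.

We first bound $z(S)$. There is nothing to prove if $S=\emptyset$, so suppose that $\mu\ge48L/\eta$. From $\Phi(\hat M,\hat c)\ge-1$ and (7) we get $K\zeta(\hat M)\le\mu+1$. Hence $E\,z(S)\le2\zeta(\hat M)\le\eta\mu/4$. By Chernoff bounds, $|S|\ge\mu/2$ and $z(S)\le\eta\mu/2$, except with probability at most $e^{-\mu/8}+e^{-\eta\mu/12}\le(mn)^{-3}$.

Now let $(\mathbf 1_C,c)\in\mathcal K$, and let $H$ be the set of positions in $C\cap U$ at which $\hat M_{ij}<1/2$. The pair $(\hat M+\mathbf 1_C,\hat c+c)$ lies in $\mathcal K$, and passing to it raises the first term of $\Phi$ by at least $|H|/2$. The second term is linear, so near-optimality and (7) give
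$$|H|/2\le1+K\big(z(C\cap U)+3\sigma c\big).$$
The other positions of $C\cap U$ have $\pi_{ij}=1$. Either all of them are selected, or $\mu<48L/\eta$ and there are fewer than $48L/\eta$ of them. Adding the two bounds proves the claim. ∎

**Running time:** Both programs are posed over bounded slices of $\mathcal K_t$. The nuclear norm and the absolute values in (2) have the usual semidefinite representations. If $c\le mn$, then all auxiliary variables are polynomially bounded, since $w_i\le c$, $|g_J|\le c$ and $\|v_i^{(s)}\|^2\le w_i\operatorname{tr}\mathrm{mat}(v_i^{(2s)})$.

A point that is strictly feasible by an inverse-polynomial margin is obtained as follows. Take $M$ constant and positive, $w_i=1$, and $\mathrm{mat}(v_i^{(2s)})$ equal to successively larger multiples of the identity, and then scale down. The ellipsoid method [13] therefore solves the program of Lemma 3, and evaluates $\phi$ to any required accuracy, in polynomial time. The program of Lemma 2 minimizes a convex function with such an evaluation oracle over a cube, so it too can be solved in polynomial time [13].

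The proof of Proposition 3 uses the following construction of Ruzsa–Szemerédi graphs, due to Alon, Moitra and Sudakov [3].

**Fact 1:** For infinitely many $n$ there is a graph on $\{1,\dots,n\}$ with $(1-o(1))\binom n2$ edges whose edge set is a disjoint union of induced matchings, each of size $n^{1-o(1)}$.

**Proof of Proposition 3:** Let $R$ be a set of $(1/2+o(1))n^2$ positions, chosen below. Let $\mathbf X$ have independent fair bits on $R$ and 1s elsewhere. Given $\mathbf Y$ and $\hat{\mathbf X}$, the bits on $R$ are independent, and each is 0 with probability at least $p$. Since $\eta<p/10$, Hoeffding's inequality and (R1) imply that, with probability $1-o(1)$,
$$|\hat{\mathbf X}\cap R|<n^2/10.\tag{8}$$
Also with probability $1-o(1)$, the set $R$ contains $(1/4+o(1))n^2$ 1s. In each part we show that failure of the conclusion would put at least half of these 1s in $\hat{\mathbf X}$, contradicting (8). A fixed $\mathbf X$ is then obtained by averaging.

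(a) Let $R$ consist of the last $n'=\lfloor n/2\rfloor$ columns, and let $\ell=\lfloor\log_2(n/8k)\rfloor$, so that $1\le\ell\le k$. Suppose that every $k\times k$ block has at most $k\ell/8$ missing entries.

For a set $J$ of $\ell$ columns of $R$, let $A_J$ be the set of rows that are all 1s on $J$. Split $A_J$ into groups of $k$ rows, with fewer than $k$ left over. Each group forms a $k\times k$ block with $J$ and $k-\ell$ columns outside $R$. Hence
$$\sum_J|(A_J\times J)\setminus\hat{\mathbf X}|\ \le\ \frac\ell8\sum_J|A_J|+k\ell\binom{n'}\ell.\tag{9}$$
Let $r_i$ be the number of 1s of row $i$ in $R$. With probability $1-o(1)$, every $r_i$ equals $n'/2+O(\sqrt{n\log n})$. Then
$$\sum_J|A_J|=\sum_i\binom{r_i}\ell=(1+o(1))\,n2^{-\ell}\binom{n'}\ell\ge(8-o(1))\,k\binom{n'}\ell,$$
so the right side of (9) is at most $(1/4+o(1))\sum_J|A_J\times J|$.

A 1 of $R$ in row $i$ lies in $\binom{r_i-1}{\ell-1}$ of the sets $A_J\times J$, and these multiplicities agree up to a factor $1+o(1)$. So $\hat{\mathbf X}$ misses at most a fraction $1/4+o(1)$ of the 1s in $R$, contradicting (8). Finally, $k\ell/8\ge c_0\,d(C)$ because $n/k\ge16$.

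(b) Let $R$ be the set of positions $(i,j)$ such that $i<j$ and $ij$ is an edge of the graph in Fact 1. For each matching, let $(i_1,j_1),\dots,(i_s,j_s)$ be its positions at which $\mathbf X$ equals 1. With probability $1-o(1)$, $s=n^{1-o(1)}$ for every matching.

Since the matching is induced, the off-diagonal positions of $\{i_1,\dots,i_s\}\times\{j_1,\dots,j_s\}$ lie outside $R$. This submatrix is therefore a block. Any submatrix with three quarters of its rows and three quarters of its columns contains at least half of its diagonal. If $\hat{\mathbf X}$ contained such a submatrix for every matching, it would contain half of the 1s in $R$, contradicting (8). ∎
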